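# Achieving with few markers: Lower bounds for knowing how with intermediate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang prove the completeness of their logic of knowing how with intermediate constraints by making marked copies of maximal consistent sets, and they obtain witness plans of at most two steps. We study what happens when only $k$ copies are allowed: each valuation of a formula's letters may be realized by at most $k$ states, while the actions remain unrestricted. For formulas with $m$ modal subformulas, two steps still suffice if $k\ge\log m+\frac12\log\log m+O(1)$. The worst-case plan length is $2^{\Theta(m)}$ if $1\le k\le\log m-\log\log m-O(1)$. For every fixed $k$, the restriction raises satisfiability from NP-complete to NEXPTIME-complete. Adding nominals to the unrestricted logic has the same effect.

## 1 Introduction

Wang's logic of goal-directed knowing how [11, 12] has formulas $\mathsf{Kh}(\psi,\varphi)$, saying that a single plan takes the agent from every $\psi$-state to $\varphi$-states. Its canonical model has one state for each relevant maximal consistent set, and every ability is witnessed in one step. Decidability is treated in Li's thesis [5]. Satisfiability was placed in $\Sigma^p_2$ in [2] and was recently shown to be NP-complete in [1]. Model checking is PSPACE-complete [3].

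Li and Wang [6] introduced a ternary operator $\mathsf{Khm}(\psi,\chi,\varphi)$, which also requires $\chi$ at the intermediate states, and gave a strongly complete system $\mathbb{SKHM}$ for it. Their canonical model differs from Wang's in two ways. Plans may take two steps, and a state is a maximal consistent set together with a *marker*. To see the purpose of markers, consider the following model.

$$s_1:p_1\xrightarrow{\ a\ }s_2:o\xrightarrow{\ b\ }s_3:q_1\qquad\qquad s_4:p_2\xrightarrow{\ a\ }s_5:o\xrightarrow{\ b\ }s_6:q_2$$

It satisfies $\mathsf{Khm}(p_i,o,q_i)\land\neg\mathsf{Khm}(p_i,\bot,q_i)$ for $i=1,2$, and also $\neg\mathsf{Kh}(p_1,q_2)$. No model with a single $o$-state does so, since the agent could switch plans there.

However, such examples leave room for a natural improvement of [6]. If a formula can be satisfied with few markers, can it be satisfied with few markers *and* short plans? The case of one marker is the usual setting of propositional planning, where a state just is a valuation.

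We show that the answer is no, and locate the point at which short plans become possible. Let $m$ count the modal subformulas of a formula, and allow $k$ states for each valuation of its letters. Logarithms are binary.

- If $\binom{k}{\lfloor k/2\rfloor}\ge m$ and $k\geq2$, two steps suffice. If $k2^k$ is at most a suitable constant fraction of $m$, the worst-case plan length is $2^{\Theta(m)}$. The whole change occurs within a window of $O(\log\log m)$ markers (Theorem 1).
- For each fixed $k\ge1$, satisfiability is NEXPTIME-complete. So is satisfiability over all models once nominals are added (Theorem 2). For the binary operator, these problems stay in NP.
- Strong completeness needs infinitely many markers. It is even $\Sigma^1_1$-hard to tell whether a decidable satisfiable theory has a model with finitely many states per valuation (Theorem 3).

The upper bounds adapt the constructions of [11, 6, 1]. The main contribution is the lower bounds. Their idea is to use up all but one copy of each relevant valuation, after which statements of inability force a plan to carry out a computation.

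Section 2 fixes the logic, and Section 3 gives the upper bounds. Section 4 shows how to use up the markers, and Section 5 derives the lower bounds. Section 6 treats infinite theories. We end with some open questions.

## 2 The Logic

Fix countably infinite sets $\mathbf P$ of letters and $\mathbf\Sigma$ of actions.

**Definition 1 (Language).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\mathsf{Khm}(\varphi,\varphi,\varphi),\qquad p\in\mathbf P.$$
Put $\mathsf{Kh}(\psi,\varphi):=\mathsf{Khm}(\psi,\top,\varphi)$ and $\mathsf U\varphi:=\mathsf{Kh}(\neg\varphi,\bot)$. A subformula is *modal* if its main operator is $\mathsf{Khm}$.

**Definition 2 (Semantics).** A model consists of a non-empty set $S$ of states, a binary relation on $S$ for each action, and a valuation $S\to2^{\mathbf P}$. A plan $a_1\cdots a_n$, with $n\geq0$, has the *trace* $X_0,\dots,X_n$ from $X_0\subseteq S$ if, for each $1\le i\le n$, every state of $X_{i-1}$ has an $a_i$-successor and $X_i$ is the set of all these successors. The sets $X_1,\dots,X_{n-1}$ are *intermediate*.

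Write $[\![\varphi]\!]$ for the truth set of $\varphi$. Letters and Boolean connectives are interpreted as usual. A *witness* for $\mathsf{Khm}(\psi,\chi,\varphi)$ is a plan with a trace from $[\![\psi]\!]$ whose intermediate sets lie in $[\![\chi]\!]$ and whose last set lies in $[\![\varphi]\!]$. The formula is true everywhere if it has a witness, and false everywhere otherwise.

This is the semantics of [6], since having a trace from $X$ means being strongly executable at every state of $X$. The operator $\mathsf U$ is the universal modality.

We say that $X$ *leads to* $\varphi$ if some trace from $X$ ends inside $[\![\varphi]\!]$. A trace from a non-empty set consists of non-empty sets. A plan with a trace from $X$ also has a trace from each subset of $X$, termwise included in the first. Hence, whenever a set on one trace is included in a set on another, we can follow the first plan up to that point and continue with the second. We call this *splicing*.

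**Definition 3 ($k$-model).** A *$k$-model of $\theta$* is a model in which $\theta$ is true somewhere and each valuation of the letters of $\theta$ is realized by at most $k$ states. If there is one, $\theta$ is *$k$-satisfiable*.

Let $L(m,k)$ be the least $\ell$ such that every $k$-satisfiable formula with at most $m$ modal subformulas has a $k$-model in which all its true modal subformulas have witnesses of length at most $\ell$.

Modal formulas are global, so states that agree on the letters of $\theta$ agree on all formulas over those letters. The states of a $k$-model can thus be viewed as maximal consistent sets paired with one of $k$ markers. We count valuations of the letters of $\theta$ because unused letters could themselves serve as markers.

**Definition 4 (Block).** For non-empty sets $X,Y$ of states, the *block* $X\Rightarrow Y$ is an action with relation $X\times Y$. A *block model* has finitely many blocks, and all its other actions are empty.

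Blocks are the actions used in the canonical models of [11, 6]. The block $X\Rightarrow Y$ applies to a non-empty set exactly when that set is included in $X$, and the result is then $Y$. In a block model, the truth of $\mathsf{Khm}(\psi,\chi,\varphi)$ is therefore a reachability question among the blocks. It depends only on the inclusions between their sides, the three truth sets, and $\emptyset$. In particular, formulas can be evaluated on finite block models in polynomial time.

## 3 Upper Bounds

We first replace the formula markers of [6] by an antichain.

**Proposition 1.** *Let $\theta$ be satisfiable with at most $m$ modal subformulas. If $k\ge2$ and $\binom{k}{\lfloor k/2\rfloor}\ge m$, then $\theta$ has a $k$-model in which its true modal subformulas have witnesses of length at most two.*

*Proof.* Let $\mathcal M$ satisfy $\theta$. Select one state from each non-empty set of the form $[\![\alpha]\!]$ or $[\![\alpha]\!]\setminus[\![\beta]\!]$, for subformulas $\alpha,\beta$. Keep just one selected state for each valuation of the letters of $\theta$ that occurs among them. Call the resulting set $T$, and put $|\alpha|=[\![\alpha]\!]\cap T$. Passing from $[\![\alpha]\!]$ to $|\alpha|$ preserves and reflects both inclusion and emptiness.

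The new states are $T\times[k]$, where $[k]=\{0,\dots,k-1\}$, with valuations inherited from $T$. Assign distinct $\lfloor k/2\rfloor$-element sets $Z_i\subseteq[k]$ to the modal subformulas $\mathsf{Khm}(\psi_i,\chi_i,\varphi_i)$. For each true one with $|\psi_i|\neq\emptyset$, fix a witness $\sigma_i$ in $\mathcal M$.

- If $\sigma_i$ has length one, add the *direct* block $|\psi_i|\times[k]\Rightarrow|\varphi_i|\times[k]$.
- If it is longer, add the *opening* block $|\psi_i|\times[k]\Rightarrow|\chi_i|\times Z_i$ and the *closing* block $|\chi_i|\times Z_i\Rightarrow|\varphi_i|\times[k]$.

We show by induction that each subformula $\alpha$ has truth set $|\alpha|\times[k]$. The Boolean cases are immediate, and a modal subformula true in $\mathcal M$ has a new witness of length at most two by construction.

Conversely, suppose $\mathsf{Khm}(\psi,\chi,\varphi)$ has a new witness of length $n$. We may assume $|\psi|\ne\emptyset$. The $j$-th set of the trace is $|\alpha_j|\times Z$, where $\alpha_0=\psi$, each later $\alpha_j$ comes from the right side of the $j$-th block, and $Z$ is $[k]$ or some $Z_i$. The $Z_i$ form an antichain of non-empty proper subsets of $[k]$. So a closing block can occur only immediately after its own opening block.

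Replace a direct block by $\sigma_i$, an opening block by the first action of $\sigma_i$, and a closing block by the rest of $\sigma_i$. By induction on $j$, the first $j$ pieces have a trace in $\mathcal M$ from $[\![\psi]\!]$ that ends inside $[\![\alpha_j]\!]$. If the $j$-th block is closing, then $j\geq 2$ and the sets visited strictly inside that piece lie in $[\![\chi_i]\!]=[\![\alpha_{j-1}]\!]$. Finally, $[\![\alpha_j]\!]\subseteq[\![\chi]\!]$ for $0<j<n$, and $[\![\alpha_n]\!]\subseteq[\![\varphi]\!]$. We have therefore obtained a witness in $\mathcal M$. ∎

**Remark 1.** For the least admissible $k$, this is a block model of polynomial size. Unrestricted satisfiability is therefore NP-complete, as in the binary case [1]. If $\theta$ uses only $\mathsf{Kh}$, we can take $k=1$ and use a direct block for every non-empty witness, as Wang does. This also preserves nominals. So markers are irrelevant to the binary logic, which stays in NP with nominals.

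**Remark 2.** The number of markers in Proposition 1 is $\log m+\frac12\log\log m+O(1)$. This is optimal up to an additive constant, even if long plans are allowed. Require every state to satisfy exactly one of $o,p_1,q_1,\dots,p_N,q_N$, and add
$$\mathsf{Khm}(p_i,o,q_i)\land\neg\mathsf{Khm}(p_i,\bot,q_i)\land\neg\mathsf{Kh}\Big(p_i,\bigvee\nolimits_{j\ne i}q_j\Big)\qquad(1\le i\le N).$$
The result has $3N+1$ modal subformulas and is satisfied by $N$ disjoint paths. In any model, the first intermediate sets of the $N$ witnesses form an antichain in $[\![o]\!]$, by splicing. Sperner's theorem [10] says that an antichain of subsets of a $k$-element set has at most $\binom{k}{\lfloor k/2\rfloor}$ members.

The next bound holds however few markers there are.

**Proposition 2.** *Let $\theta$ have at most $m$ modal subformulas. The transitions of any model can be replaced by at most $m2^m$ blocks so that all subformulas of $\theta$ keep their truth sets, and the true modal ones have witnesses of length at most $2^m$.*

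*Proof.* For each false modal subformula $\mathsf{Khm}(\psi_j,\chi_j,\varphi_j)$, consider the traces from $[\![\psi_j]\!]$ in which every set after the first lies in $[\![\chi_j]\!]$. Let $\mathcal R_j$ consist of all supersets of the last sets of these traces. Call a pair $(X,Y)$ of non-empty sets *safe* if, for every $j$ with $X\in\mathcal R_j$,

- $Y\not\subseteq[\![\varphi_j]\!]$, and
- if $Y\subseteq[\![\chi_j]\!]$, then $Y\in\mathcal R_j$.

By splicing, consecutive sets of any trace from a non-empty set form a safe pair.

For each true modal subformula $\mathsf{Khm}(\psi,\chi,\varphi)$ with $[\![\psi]\!]\neq\emptyset$, we can thus choose a shortest sequence $X_0=[\![\psi]\!],\dots,X_n\subseteq[\![\varphi]\!]$ with safe consecutive pairs and with intermediate sets in $[\![\chi]\!]$. The safety of $(X,Y)$ depends on $X$ only through $\{j:X\in\mathcal R_j\}$. If this index set were the same for $X_a$ and $X_b$ with $a<b<n$, we could delete $X_{a+1},\dots,X_b$. Hence $n\le2^m$. Take all the steps $X_i\Rightarrow X_{i+1}$ of these sequences as the new blocks.

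Now argue by induction on subformulas. True modal subformulas have the required witnesses. For a false one, $[\![\psi_j]\!]$ belongs to $\mathcal R_j$ and is not included in $[\![\varphi_j]\!]$. If a new block $X\Rightarrow Y$ applies to a non-empty member of $\mathcal R_j$, then $X\in\mathcal R_j$. So $Y\not\subseteq[\![\varphi_j]\!]$, and $Y$ is again in $\mathcal R_j$ if it lies in $[\![\chi_j]\!]$. Thus no witness arises. ∎

## 4 Exhausting the Markers

In this section and the next, we consider models in which every state satisfies exactly one of the letters in use, and each letter holds at no more than $k$ states. Write $\lambda(H)$ for the set of letters of the states in $H$. A set of letters used as a formula stands for its disjunction.

For letters $u,v$ and sets of letters $A\subseteq B$, put
$$\mathsf{Via}(u,A,B,v):=\mathsf{Khm}(u,B,v)\land\neg\mathsf{Khm}(u,\bot,v)\land\bigwedge_{y\in A}\neg\mathsf{Khm}(u,\bot,B\setminus\{y\}).$$
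If this holds, then $[\![u]\!]\ne\emptyset$, and every witness for the first conjunct has at least two steps. We call its first intermediate set $Z$ an *entry set*. It is non-empty and satisfies $A\subseteq\lambda(Z)\subseteq B$. With a fresh letter $r_A$ for each $A$, put
$$\mathsf{Src}(A,v):=\mathsf{Via}(r_A,A,A,v).$$
We write $r_x$ for $r_{\{x\}}$.

Fix $k\geq1$, a finite non-empty set $W$ of letters, a further letter $h$, and a set $\Omega=\{g,t_0,t_1\}$ of three more letters. We want a formula ensuring that a plan which reaches $\Omega$ while carrying $h$ along has only one usable copy of each letter of $W$.

The idea has two stages. We can occupy $2^k-2$ subsets of $[\![y]\!]$ by as many separate plans, but this costs about $2^k$ subformulas for each letter $y$. We pay that price for only $O(k)$ letters, and build a counter from them. The counter then forces *one* plan to occupy $2^k-2$ sets, so each letter of $W$ costs only a constant number of subformulas.

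The counter uses the letters $D_i=\{b_i,l_i\}$ for $0\le i\le k$. Here $l_i$ means that $i$ is the lowest set bit, and $b_i$ that $i$ is some other set bit. Put $D=\bigcup_iD_i$ and $K=D\cup\{h\}$. A *clash* is a pair $\{h,x\}$ with $x\in D$, or a pair $\{l_j,x\}$ with $x\in D_i$ and $i<j$.

**Definition 5.** Take fresh letters $p,q,g'$, and $p_v,q_v$ for $2\le v<2^k$. Let $\nu$ be the conjunction of the following formulas.

- **(N1)** $\mathsf{Via}(p_v,\emptyset,\{y\},q_v)$ and $\neg\mathsf{Kh}(p_v,\ \Omega\cup\{q,g'\}\cup\{q_u:u<v\})$, for $y\in K$ and $2\le v<2^k$.
- **(N2)** $\mathsf{Via}(p,\{l_k\},K\cup\{y\},q)$ for $y\in W$, and $\neg\mathsf{Kh}(p,\Omega)$.
- **(N3)** $\mathsf{Src}(A,g')$ for all singletons $A\subseteq D$ and all clashes $A$, and $\neg\mathsf{Kh}(r_A,q)$ for all clashes $A$.
- **(N4)** $\neg\mathsf{Khm}(r_x,x,(D\cup W)\setminus\{x\})$ for $x\in D$.
- **(N5)** $\neg\mathsf{Khm}(r_x,\{x,h\}\cup W,B)$ in each of these cases:
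  - (a) $x=b_i$ and $B=(D\cup W)\setminus D_i$;
  - (b) $x=l_j$ and $B=(D\cup W)\setminus(D_i\cup\{l_j\})$, where $i<j$;
  - (c) $x\in D\setminus\{l_1\}$ and $B=\{q\}$.

The letters of $\nu$ outside $W\cup\{h\}\cup\Omega$ are called *private*.

The formula $\nu$ has $O(k2^k+|W|)$ modal subformulas.

**Proposition 3.** *Suppose $\nu$ holds. If $H$ and $H'$ both lead to $\Omega$, and $h\in\lambda(H)\subseteq\lambda(H')\subseteq W\cup\{h\}$, then $H\subseteq H'$.*

*Proof.* **The letters of $K$.** Put $\Omega'=\Omega\cup\{q,g'\}$ and let $y\in K$. Choose an entry set for each of the $2^k-2$ formulas $\mathsf{Via}(p_v,\emptyset,\{y\},q_v)$. These sets are distinct, since equality of those for $u<v$ would give $\mathsf{Kh}(p_v,q_u)$. By (N1), none of them leads to $\Omega'$.

But $[\![y]\!]$ has at most $2^k-1$ non-empty subsets, so at most one of its singletons leads to $\Omega'$. Hence at most one $y$-state belongs to any set that leads to $\Omega'$. By (N3) there is such a state. Call it $y^*$. The entry set of $\mathsf{Src}(A,g')$ is then exactly $\{y^*:y\in A\}$.

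**The counter.** Fix $y\in W$, and take a shortest witness for $\mathsf{Khm}(p,K\cup\{y\},q)$. Its intermediate sets $H_1,\dots,H_n$ are distinct, and all lead to $q$. So if $A$ is as in (N3) and $A\subseteq\lambda(H_i)$, the entry set of $\mathsf{Src}(A,g')$ is included in $H_i$. We can then splice the first step from $r_A$ with any continuation of our witness from $H_i$. This is how (N3)–(N5) are applied below.

By (N3), no $\lambda(H_i)$ includes a clash. Thus each $H_i$ is either a *hub* $\{h^*\}\cup Z$ with $Z\subseteq[\![y]\!]$, or a *station* with all its letters in $D\cup\{y\}$. The *value* of a station $E$ is the sum of the $2^i$ for which $\lambda(E)$ meets $D_i$.

The set $H_1$ contains an $l_k$-state, so it is a station of value at least $2^k$. By (N5c), the last station has no letter of $D$ other than $l_1$, so its value is at most $2$.

Let $E,E'$ be successive stations, so that only hubs lie between them. If $b_i\in\lambda(E)$, then $\lambda(E')$ meets $D_i$, by (N5a). There is at most one $l_j$ in $\lambda(E)$, and if there is one, $j$ is the lowest set bit of the value of $E$. In that case, by (N5b), $\lambda(E')$ either contains $l_j$ or meets every $D_i$ with $i<j$. Hence the value drops by at most one from $E$ to $E'$. If no hub lies between them, it does not drop at all, by (N4).

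The trace therefore contains at least $2^k-2$ distinct hubs. None of them leads to $\Omega$, by (N2).

**The letters of $W$.** The only $h$-state in $H$, and in $H'$, is $h^*$. Let $u\in H$ be a $y$-state with $y\in W$, and choose a $y$-state $u'\in H'$. If $u\ne u'$, the three sets $\{h^*\}$, $\{h^*,u\}$ and $\{h^*,u'\}$ all lead to $\Omega$. This leaves at most $2^k-3$ possible hubs for $y$, a contradiction. So $u=u'\in H'$. ∎

We also need a model of $\nu$ that leaves room for other plans. Take $k$ states $(y,0),\dots,(y,k-1)$ for each $y\in K\cup W$, and one state for every other letter in use. We identify a letter $y$ with the state $(y,0)$, or with its only state. A state is *public* if it is identified in this way with a non-private letter.

For $2\le v\le2^k$, let $Z_v$ be the set of positions of the ones in the binary expansion of $v$, and put
$$E_v=\{l_j\}\cup\{b_i:i\in Z_v,\ i>j\},\qquad\text{where }j=\min Z_v.$$
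The *auxiliary blocks* are the following. Each arrow is a separate action, and $2\le v<2^k$.

- $\{p_v\}\Rightarrow\{y\}\times Z_v\Rightarrow\{q_v\}$ for $y\in K$.
- $\{p\}\Rightarrow E_{2^k}$ and $E_2\Rightarrow\{q\}$.
- $E_{v+1}\Rightarrow\{h\}\cup(\{y\}\times Z_v)\Rightarrow E_v$ for $y\in W$.
- $\{r_A\}\Rightarrow A$ for $A$ as in (N3), and $K\Rightarrow\{g'\}$.

Every $Z_v$ has a non-zero element. Two facts follow by inspection.

- **(A1)** The right side of every auxiliary block contains a non-public state.
- **(A2)** If an auxiliary block applies to a non-empty set of public states, its right side has only private letters.

**Proposition 4.** *The formula $\nu$ holds in this block model. It still holds after adding any blocks whose left sides consist of public states.*

*Proof.* All preconditions in $\nu$ are private letters. By (A1), no added block ever applies on a trace from one of them, so we may ignore the added blocks. The $\mathsf{Via}$ formulas are read off the list above, using $E_{2^k}=\{l_k\}$. No auxiliary block leads to $\Omega$, which completes (N2).

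For (N1), the only blocks applying to $\{y\}\times Z_v$ with $y\in K$ lead to $\{q_u\}$ with $Z_v\subseteq Z_u$, hence with $u\ge v$. Nothing applies there. For (N3), the only block applying to a clash is $K\Rightarrow\{g'\}$, and nothing applies to $\{g'\}$.

For (N4) and (N5), a trace from $\{r_x\}$ first moves to $\{x\}$, and neither set lies in the target. The next set is one of the following.

1. It is $\{g'\}$ or some $\{q_v\}$. This lies neither in the target nor in the intermediate constraint.
2. It is $\{q\}$. This requires $x=l_1$, so again it lies in neither.
3. It is $\{h\}\cup(\{y\}\times Z_v)$, where $x\in E_{v+1}$. This contains $h$, so it is not in the target. It also violates the intermediate constraint of (N4), which settles (N4).

In the third case, the trace can continue only to some $E_u$ with $Z_v\subseteq Z_u$. If $x=b_i$, then $i\in Z_v$. If $x=l_j$, then every $i<j$ is in $Z_v$. So in (N5a) and (N5b), $E_u$ meets $D_i$ and is not included in $B$. In (N5c), $E_u\not\subseteq\{q\}$. Finally, $E_u$ satisfies the intermediate constraint only if $E_u=\{x\}$, and then the same analysis applies again. ∎

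## 5 Lower Bounds

We first describe the computations that plans will be forced to perform.

**Definition 6 (Task).** A *task* $G$ consists of a finite set $Q$, a set $\Delta$ of *rules* $(A,C)$ with $A,C\subseteq Q$, and sets $I_0,F_0,I_1,F_1\subseteq Q$. Its size $\|G\|$ is $1+|Q|+\sum_{(A,C)\in\Delta}(1+|A|+|C|)$.

For $e\in\{0,1\}$, an *$e$-run* is a sequence $X_0,\dots,X_n$ of subsets of $Q$ such that $I_e\subseteq X_0$, $X_n\subseteq F_e$, and
$$A\subseteq X_i\ \text{ implies }\ C\cap X_{i+1}\ne\emptyset\qquad\text{for all }i<n\text{ and }(A,C)\in\Delta.$$
A *solution* is a $0$-run $(X_i)$ together with a $1$-run $(Y_j)$ such that $X_i\not\subseteq Y_j$ whenever $i\equiv j\pmod2$.

This is modelled on the directed two disjoint paths problem [4], with inclusion in place of equality.

Rules can describe Boolean transition systems. Identify an assignment to a set $V$ of variables with its set of true literals. A *program over $V$* is a set of clauses in the variables of $V$ and their primed copies, which refer to the next assignment. Its rules are:

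- $(\emptyset,\{v,\neg v\})$ and $(\{v,\neg v\},\emptyset)$ for each $v\in V$;
- for each clause, the rule $(A,C)$ where $A$ consists of the complements of its unprimed literals, and $C$ of its primed literals with the primes removed.

Consider a run whose initial and final conditions are assignments. Each of its members contains at least one literal of every variable, and none contains complementary literals. Such runs are therefore exactly the sequences of assignments with these endpoints that obey the program.

**Proposition 5.** *For each $n\ge1$ there is a solvable task of size $O(n)$ in which every $0$-run has at least $2^n$ members.*

*Proof.* Use a binary counter with bits $a_0,\dots,a_{n-1}$ and carries $d_0,\dots,d_{n-1}$. The program states $d_0$, $d_{i+1}\leftrightarrow(d_i\land a_i)$ and $a_i'\leftrightarrow(a_i\oplus d_i)$. Let $I_0$ and $F_0$ represent $0$ and $2^n-1$ with their correct carries. Put $I_1=F_1=\emptyset$. The counting sequence and the one-member $1$-run $\emptyset$ form a solution. ∎

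**Proposition 6.** *Solvability of tasks is NEXPTIME-hard.*

*Proof.* We reduce from Succinct 3SAT, which is NEXPTIME-complete [8; 7, Ch. 20]. The input is a circuit that maps each $j<2^n$ to the $j$-th clause of a 3-CNF with variables numbered below $2^n$. The question is whether this CNF is satisfiable. By enlarging $n$, repeating clauses and renumbering, we may assume that variables $0$ and $2^n-1$ do not occur.

The $0$-run will write down an assignment, and the $1$-run will read it once for each clause.

Let $V_0$ consist of an $n$-bit address $x$ and a bit $z$. The program $\Pi_0$ over $V_0$ states $x'=x+1\bmod2^n$, which takes $O(n^2)$ clauses and no extra variables.

Let $V$ extend $V_0$ by an $n$-bit number $j$, a flag $f$, and the gates of a polynomial-size circuit with inputs $x,z,j,f$ that computes the tests and updates below. The program $\Pi_1$ over $V$ states that the gates have their correct values, and that:

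- if $x<2^n-1$, then $j'=j$, and $f'$ holds iff $f$ holds or giving variable $x$ the value $z$ satisfies clause $j$;
- if $x=2^n-1$, then $f=1$, $f'=0$ and $j'=j+1\bmod2^n$.

Let $Q$ consist of the literals over $V$ and a new element $\rho$. The rules are those of $\Pi_0$, those of $\Pi_1$ with $\rho$ added to each first component, and $(\{y\},\{\rho\})$ for every $y\in Q$ that is not a literal over $V_0$. The endpoints are as follows, with correct gate values in $I_1$ and $F_1$:
$$\begin{aligned}
I_0&:\ x=0,\ z=0; & I_1&:\ \rho,\ x=j=0,\ z=1,\ f=0;\\
F_0&:\ x=2^n-1,\ z=0; & F_1&:\ \rho,\ x=j=2^n-1,\ z=1,\ f=1.
\end{aligned}$$

A $0$-run contains only literals over $V_0$. Indeed, any other element is outside $F_0$ and forces $\rho$ into all later members. So a $0$-run is a sequence of assignments to $V_0$ obeying $\Pi_0$. A $1$-run contains $\rho$ throughout, and apart from $\rho$ it is a sequence of assignments to $V$ obeying both programs.

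Suppose $(X_i),(Y_i)$ is a solution. For $x<2^n$, let $w(x)$ be the value of $z$ in $X_x$. The address in $Y_i$ is $x=i\bmod2^n$, which has the parity of $i$. Since $X_x\not\subseteq Y_i$, the value of $z$ in $Y_i$ is $1-w(x)$. For every clause, the $1$-run sweeps through all addresses, starting with $f=0$ and ending with $f=1$. So $1-w$ satisfies every clause.

Conversely, let $u$ be a satisfying assignment, chosen with $u(0)=u(2^n-1)=1$. Let the $0$-run make one sweep with $z=1-u(x)$, and let the $1$-run make $2^n$ sweeps with $z=u(x)$. Every member of the first disagrees with every member of the second on $x$ or on $z$, so this is a solution. ∎

We now translate a task $G$ into a formula. A plan may repeat a set of states, and our statements of inability will not prevent this. We therefore use two layers, and count only a change of layer as a step of the run.

Take $c\notin Q$, and let $W$ consist of letters $x_\pi$ for $x\in Q\cup\{c\}$ and $\pi\in\{0,1\}$. Put $W^+=W\cup\{h\}$ and
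$$X^\pi=\{h,c_\pi\}\cup\{x_\pi:x\in X\}\qquad(X\subseteq Q).$$
A *prohibition* $(A,B)$ is meant to exclude a step from a set with all the letters of $A$ to a set with only letters of $B$. We use the following ones, for $\pi,e\in\{0,1\}$.

- **(P1)** $(\{h\},W)$ and $(\{h,c_\pi\},\ W^+\setminus\{c_0,c_1\})$.
- **(P2)** $(A,\ (W^+\cup\{t_0,t_1\})\setminus\{y\})$, where $A=\{h,c_\pi,x_{1-\pi}\}$, $x\in Q\cup\{c\}$ and $y\in A$.
- **(P3)** $(\{x\}^\pi,(Q\setminus\{x\})^\pi)$ for $x\in Q$.
- **(P4)** $(A^\pi,(Q\setminus C)^{1-\pi})$ for $(A,C)\in\Delta$.
- **(P5)** $(\{x\}^\pi,\{t_e\})$ for $x\in Q\setminus F_e$.

Every prohibition $(A,B)$ has $h\in A\subseteq W^+$, $B\subseteq W^+\cup\{t_0,t_1\}$ and $A\not\subseteq B$. Since $A$ has no letter of $D$, the letter $r_A$ does not occur in $\nu$.

**Definition 7.** With fresh letters $s_0,s_1$, let $\theta_{G,k}$ be the conjunction of $\nu$ and the following formulas.

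- **(M0)** $\mathsf U\xi$, where $\xi$ says that exactly one of the letters in use is true.
- **(M1)** $\mathsf{Via}(s_e,(I_e)^0,W^+,t_e)$ for $e=0,1$, and $\neg\mathsf{Kh}(s_0,t_1)$.
- **(M2)** $\mathsf{Src}(A,g)\land\neg\mathsf{Khm}(r_A,A,B)$ for every prohibition $(A,B)$.

This formula has $O(k2^k+\|G\|)$ modal subformulas. For fixed $k$, it is computable from $G$ in polynomial time.

**Lemma 1.** *The formula $\theta_{G,k}$ is $k$-satisfiable iff $G$ is solvable. In any $k$-model of it, a witness of length $\ell$ for $\mathsf{Khm}(s_0,W^+,t_0)$ yields a $0$-run with fewer than $\ell$ members.*

*Proof.* **Left to right.** By (M0), Proposition 3 applies to any $k$-model of $\theta_{G,k}$. Take a witness for $\mathsf{Khm}(s_e,W^+,t_e)$, with intermediate sets $H_1,\dots,H_n$ and last set $H_{n+1}$. Then $(I_e)^0\subseteq\lambda(H_1)$ and $\lambda(H_{n+1})=\{t_e\}$.

We claim that, for every prohibition $(A,B)$ and $1\le i\le n$,
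$$A\subseteq\lambda(H_i)\quad\text{implies}\quad\lambda(H_{i+1})\not\subseteq B.\tag{$*$}$$
An entry set $Z$ of $\mathsf{Src}(A,g)$ has $\lambda(Z)=A$, and both $Z$ and $H_i$ lead to $\Omega$. So $Z\subseteq H_i$, by Proposition 3. If $\lambda(H_{i+1})\subseteq B$, splicing gives a two-step witness for $\mathsf{Khm}(r_A,A,B)$, contrary to (M2). This proves $(*)$.

By (P1) and induction, each of $\lambda(H_1),\dots,\lambda(H_n)$ contains $h$ and some $c_\pi$. If one contained both $c_\pi$ and some $x_{1-\pi}$, then by (P2) so would all later ones, including $\lambda(H_{n+1})$. Hence each has the form $X^\pi$.

Divide $H_1,\dots,H_n$ into maximal segments with constant $\pi$. The first segment has $\pi=0$. Define $X_i\subseteq Q$ by requiring that the last set of the $i$-th segment, counting from $0$, have the letters $(X_i)^{i\bmod2}$.

By (P3), no letter is lost within a segment. In particular $I_e\subseteq X_0$. If $(A,C)\in\Delta$, $A\subseteq X_i$ and another segment follows, then by (P4) its first set has a letter coming from $C$. So $X_{i+1}$ meets $C$. By (P5), the last $X_i$ is included in $F_e$. We have obtained an $e$-run with at most $n$ members, which proves the claim about length.

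Let $(X_i)$ and $(Y_j)$ be the runs obtained for $e=0$ and $e=1$. Suppose $X_i\subseteq Y_j$ with $i\equiv j\pmod2$. By Proposition 3, the corresponding set of states on the first trace is included in the one on the second. Splicing gives $\mathsf{Kh}(s_0,t_1)$, contrary to (M1). So the runs form a solution.

**Right to left.** Let $X_0,\dots,X_n$ and $Y_0,\dots,Y_{n'}$ be a solution. To the model of Proposition 4, add the *run blocks*
$$\{s_0\}\Rightarrow(X_0)^0\Rightarrow(X_1)^1\Rightarrow\cdots\Rightarrow(X_n)^{n\bmod2}\Rightarrow\{t_0\},$$
$$\{s_1\}\Rightarrow(Y_0)^0\Rightarrow(Y_1)^1\Rightarrow\cdots\Rightarrow(Y_{n'})^{n'\bmod2}\Rightarrow\{t_1\}.$$
Also add $W^+\Rightarrow\{g\}$, and $\{r_A\}\Rightarrow A$ for each prohibition $(A,B)$. All the new left sides are public, so $\nu$ holds. The bound of $k$ states per letter, (M0), and the $\mathsf{Via}$ formulas in (M1) and (M2) hold by construction.

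Since the runs form a solution, no block of the second chain applies to a set of the first. Together with (A1), this shows that every set on a trace from $\{s_0\}$ is a set of the first chain, or $\{g\}$, or the right side of an auxiliary block. None of these is $\{t_1\}$, so $\neg\mathsf{Kh}(s_0,t_1)$ holds.

It remains to check $\neg\mathsf{Khm}(r_A,A,B)$. A trace from $\{r_A\}$ first moves to $A$, and neither set lies in $B$. It suffices to show that any next set $E'$ lies in neither $A$ nor $B$. This is clear for $\{g\}$, and it follows from (A2) for auxiliary blocks.

Otherwise, $E'$ comes from a run block $X^\pi\Rightarrow E'$ with $A\subseteq X^\pi$. Then $E'$ is some $\{t_e\}$ or contains $c_{1-\pi}$, so $E'\not\subseteq A$. We check $E'\not\subseteq B$ for each kind of prohibition.

- For (P1), $E'$ contains some $t_e$, or both $h$ and $c_{1-\pi}$.
- For (P2), $A\subseteq X^\pi$ is impossible.
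- For (P3), $B$ contains none of $t_0,t_1,c_{1-\pi}$.
- For (P4), $E'$ is some $\{t_e\}$ or represents the next member of the run, which meets $C$.
- For (P5), $E'=\{t_e\}$ would require $X\subseteq F_e$, whereas $x\in X\setminus F_e$. ∎

The main results now follow.

**Theorem 1.** *There is a constant $\gamma$ such that, for all $k\ge1$,*
$$2^{m/\gamma}\le L(m,k)\le2^m\qquad\text{whenever }m\ge\gamma k2^k.$$
*On the other hand, $L(m,k)\le2$ whenever $k\ge2$ and $m\le\binom{k}{\lfloor k/2\rfloor}$.*

*Proof.* The upper bounds are Propositions 1 and 2. Let $G$ be the task of Proposition 5. By Lemma 1, $\theta_{G,k}$ is $k$-satisfiable, and in each of its $k$-models every witness for $\mathsf{Khm}(s_0,W^+,t_0)$ is longer than $2^n$. The formula has at most $\gamma_0(k2^k+n)$ modal subformulas, for an absolute constant $\gamma_0\geq1$. Take $\gamma=4\gamma_0$ and $n=\lfloor m/(2\gamma_0)\rfloor$. If $m\ge\gamma k2^k$, this count is at most $m$, and $n\ge m/\gamma$. ∎

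The first condition holds when $k\le\log m-\log\log m-\log\gamma$. By Stirling's formula, the second holds when $k\ge\log m+\frac12\log\log m+O(1)$.

A *nominal* is a letter that must be true at exactly one state.

**Theorem 2.** *For every fixed $k\ge1$, $k$-satisfiability is NEXPTIME-complete. Satisfiability over all models is NEXPTIME-complete for the language with nominals.*

*Proof.* Hardness of $k$-satisfiability follows from Proposition 6 and Lemma 1. For membership, a $k$-model has at most exponentially many states. By Proposition 2, it suffices to guess one with exponentially many blocks and to evaluate the formula.

For hardness with nominals, read every letter of $\theta_{G,1}$ as a nominal. By (M0), every model of the result is a $1$-model. Conversely, the model built in Lemma 1 for $k=1$ makes each letter true exactly once.

For membership, apply Proposition 2 to an arbitrary model of the formula. Consider the family consisting of $\emptyset$, the truth sets of subformulas, and the sides of the blocks. Keep one state from each non-empty difference of two members, and restrict the model to these exponentially many states. Inclusions within the family are preserved and reflected. By induction, so is the truth of subformulas. The states named in the formula are kept, so we can again guess and evaluate. ∎

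## 6 Strong Completeness

The canonical model of [6] satisfies a consistent theory using countably many markers. We show that finitely many do not suffice, even if their number may vary with the maximal consistent set. Here valuations are taken over all of $\mathbf P$. We use the classical fact that deciding whether a recursive tree $T\subseteq\mathbb N^{<\omega}$ has an infinite branch is $\Sigma^1_1$-hard [9, Ch. 16].

**Theorem 3.** *From a recursive tree $T$ one can compute an index of a decidable, satisfiable set $\Gamma_T$ of formulas such that:*

1. *if $T$ has an infinite branch, then $\Gamma_T$ has a model in which distinct states have distinct valuations;*
2. *otherwise, every model of $\Gamma_T$ has infinitely many states with the same valuation.*

*Proof.* Use letters $o_n,p_{n,i},q_{n,i},d_{n,i,j}$ with indices in $\mathbb N$, and put $\beta_{n,i}:=\neg\mathsf U\neg d_{n,i,0}$. Let $\Gamma_T$ consist of:

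- $\neg(\beta_{0,i_0}\land\dots\land\beta_{n,i_n})$ for $(i_0,\dots,i_n)\notin T$;
- $\neg\beta_{n,i}\to\mathsf U\neg d_{n,i,j}$;
- $\mathsf U(o_n\to\neg y)$ for every letter $y$ other than $o_n$ and the $d_{n,i,j}$ with this $n$;
- $\big(\bigwedge_{j<i}\neg\beta_{n,j}\big)\to\mathsf{Via}(p_{n,i},\emptyset,\{o_n\},q_{n,i})\land\neg\mathsf{Kh}(p_{n,i},\{q_{n,j}:j<i\})$.

For each $(n,i)$, take a separate path of three states labelled $p_{n,i},o_n,q_{n,i}$. Their disjoint union satisfies $\Gamma_T$, with every $\beta_{n,i}$ false.

If $f$ is an infinite branch, keep only the paths with $i\le f(n)$, and make $d_{n,f(n),i}$ true at the middle state of path $(n,i)$. Now $\beta_{n,i}$ holds iff $i=f(n)$. So $\Gamma_T$ holds, and all valuations are distinct.

If there is no infinite branch, then in any model of $\Gamma_T$ there is an $n$ for which all $\beta_{n,i}$ are false. All $o_n$-states then have the valuation $\{o_n\}$. The last group of formulas gives an entry set inside $[\![o_n]\!]$ for every $i$, and these sets are distinct by splicing. So $[\![o_n]\!]$ is infinite. ∎

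Thus $\mathbb{SKHM}$ is not strongly complete for the models with finitely many states per valuation, or for those with at most $k$. Satisfiability of decidable theories over each of these classes is $\Sigma^1_1$-hard.

## 7 Conclusions

The two features of Li and Wang's canonical model are tied together. For formulas with $m$ modal subformulas, about $\log m$ markers secure two-step plans. With slightly fewer, some formulas remain satisfiable but need plans of length $2^{\Omega(m)}$, which is the worst possible up to the constant in the exponent. Neither markers nor long plans are needed for the binary operator.

We have not determined $L(m,k)$ inside the window of width $\frac32\log\log m+O(1)$ left by Theorem 1. It would be interesting to know whether plan length passes through a polynomial range there. Another question is to find a complete proof system for the language with nominals, whose validities must account for the computations of Section 5.

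## References

1. C. Areces, P. Barceló, V. Cassano, P. F. Castro, S. Demri, and R. Fervari. Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819, 2026.
2. C. Areces, V. Cassano, P. F. Castro, R. Fervari, and A. R. Saravia. How easy it is to know how: An upper bound for the satisfiability problem. In *Proceedings of JELIA 2023*. arXiv:2309.17094.
3. S. Demri and R. Fervari. Model-checking for ability-based logics with constrained plans. In *Proceedings of AAAI 2023*.
4. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.
5. Y. Li. *Knowing What to Do: A Logical Approach to Planning and Knowing How*. PhD thesis, University of Groningen, 2017.
6. Y. Li and Y. Wang. Achieving while maintaining: A logic of knowing how with intermediate constraints. In *Proceedings of ICLA 2017*. arXiv:1610.05064.
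7. C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
8. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71:181–185, 1986.
9. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
10. E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27:544–548, 1928.
11. Y. Wang. A logic of knowing how. In *Proceedings of LORI 2015*, pages 392–405.
12. Y. Wang. A logic of goal-directed knowing how. *Synthese*, 195:4419–4439, 2018.
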